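# Collateral damage in node-robust community detection: the minimax rate and a computational threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many *honest* nodes must be misclassified in the symmetric $k$-stochastic block model when an adversary controls an $\eta$ fraction of the nodes. Known guarantees add a term linear in $\eta$ to the rate $e^{-(1\pm o(1))I}$ of the uncorrupted model. We show that the minimax error rate on the honest nodes is

$$e^{-(1\pm o(1))I}+\Theta\Big(\eta\sqrt{(\varepsilon+k\eta)/I}\Big),$$

where $\varepsilon$ is the bias of the model. For small bias, the cost of corruption therefore scales as $\eta^{3/2}$.

For two communities we find a computational threshold at $\eta\approx\varepsilon$. Below it, a polynomial-time algorithm beats the linear term, and for $\eta\le\varepsilon^{3/2}/\sqrt I$ it is optimal up to a factor $O(\sqrt{\log(2/\varepsilon)})$. Above it, we give evidence that efficient algorithms cannot substantially beat the linear term: a reduction from planted clique for dense graphs, and a low-degree lower bound at every density. For example, when $n^{2/3}$ nodes of a dense graph are corrupted, the best estimator misclassifies $n^{1/2+o(1)}$ honest nodes. Under the planted clique conjecture, every polynomial-time algorithm misclassifies $n^{2/3-o(1)}$.

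## 1 Introduction

The stochastic block model [HLL83] is the standard setting for comparing statistical and computational limits of clustering. We use the symmetric balanced model, parametrized as by Ding, Hua, Lindberg, Steurer and Storozhenko [DHL+25]. There are $k$ communities of size $s=n/k$. Pairs of vertices are joined independently, with probability

$$p=\big(1+(1-\tfrac1k)\varepsilon\big)\tfrac dn\ \text{ inside a community},\qquad q=\big(1-\tfrac\varepsilon k\big)\tfrac dn\ \text{ across communities}.$$

Here $d$ is the degree and $\varepsilon\in(0,1]$ is the bias. We write

$$\Delta=(p-q)s=\varepsilon d/k,\qquad I=s(\sqrt p-\sqrt q)^2\asymp\varepsilon^2d/k .$$

Thus $\Delta$ is the typical margin in a majority vote among the neighbors of a vertex, and $I$ is the quantity $C_{d,\varepsilon}/k$ of [DHL+25].

**Minimax error rate.** Without corruptions, the optimal fraction of misclassified vertices is $e^{-(1\pm o(1))I}$ [ZZ16]. For two communities this rate is attained in polynomial time [GMZZ17].

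**Node robustness.** Now let an adversary pick $m=\eta n$ vertices and rewire them at will. Liu and Moitra [LM22] achieve error $e^{-(1-o(1))I}+O(k\eta)$ in polynomial time. The algorithm of [DHL+25] achieves $e^{-(1-o(1))I}+\mathrm{poly}(k)\eta$ near the Kesten–Stigum threshold. Both therefore preserve the uncorrupted rate up to $\eta\approx e^{-I}$.

**Honest nodes.** A term linear in $\eta$ is unavoidable in these results because corrupted vertices are counted as errors. This says nothing about the harm done to everyone else. In a network with fake accounts, the labels that matter are those of the real users.

**Question 1.1.** What is the minimax error rate on the uncorrupted vertices?

The algorithms above use spectral certificates to limit the number of votes that a small set can change. It is natural to ask whether something better can be done efficiently.

**Question 1.2.** Can this rate be attained in polynomial time?

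### 1.1 Results

We call the expected number of misclassified uncorrupted vertices, divided by $n$, the *honest error*. Throughout, $K$ denotes a large constant. Our first theorem answers Question 1.1.

**Theorem 1.3** (informal, see Theorem 5.1). *Let $I\gg\log k$, $d=o(n)$ and $\Delta\ll m\ll n/k$. The minimax honest error is*

$$e^{-(1\pm o(1))I}+\Theta\Big(\eta\sqrt{(\varepsilon+k\eta)/I}\Big).$$

The range of $m$ is the natural one. With far fewer than $\Delta$ vertices the adversary cannot outvote a typical vertex, and with $n/k$ vertices it can forge a whole community.

For fixed $k$ and $\varepsilon\le e^{-I}$, the theorem says that honest nodes keep the uncorrupted rate exactly up to $\eta=e^{-(2/3\pm o(1))I}$. This is well past the limit $e^{-I}$ for the total error.

The answer to Question 1.2 depends on how $\eta$ compares with $\varepsilon$.

**Theorem 1.4** (informal, see Theorem 5.2). *Let $k=2$, $m\ge\Delta$, $\eta\le\varepsilon/K$ and $I\ge K\log(1/\eta)$. A polynomial-time algorithm has honest error*

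$$O\Big(\eta\sqrt{\varepsilon\log(2/\varepsilon)/I}+\eta^2/\varepsilon\Big).$$

**Theorem 1.5** (informal, see Theorems 5.3 and 5.4). *Let $k=2$ and $\eta\gg\varepsilon$. In dense graphs with $I=n^{o(1)}$, honest error $\eta\,n^{-\Omega(1)}$ in polynomial time would refute the planted clique conjecture. At every density, honest error $o(\eta/I)$ would solve a testing problem on which low-degree polynomials fail.*

The table shows the resulting picture for $k=2$ and $\log n\ll I\le n^{o(1)}$, up to factors $n^{o(1)}$. In the last entry, the upper bound is from [LM22] and the lower bound is in the sense of Theorem 1.5.

| Corruption level | Minimax honest error | Polynomial time |
|---|---|---|
| $\eta\le\varepsilon^{3/2}$ | $\eta\sqrt\varepsilon$ | $\eta\sqrt\varepsilon$ |
| $\varepsilon^{3/2}\le\eta\ll\varepsilon$ | $\eta\sqrt\varepsilon$ | at most $\eta^2/\varepsilon$ |
| $\eta\gg\varepsilon$ | $\eta^{3/2}$ | $\eta$ |

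So node corruptions open a polynomial statistical–computational gap for two communities, even above the exact recovery threshold.

**Open problem.** We do not determine the polynomial-time rate in the middle row. Our upper and lower bounds in the last row differ by a factor of order $I$. Our efficient algorithm is for two communities only.

### 1.2 Previous work

**Outlier nodes.** Cai and Li [CL15] measure the error on the inliers, as we do. Their conditions include $m\lesssim\Delta$. Under them, a semidefinite program is exact on the inliers, and its $k$-means rounding misclassifies $O(km)$ of them. Our range of $m$ begins where theirs ends.

**Robust algorithms.** The adaptive node corruption model appears in [AJK+22]. Besides [LM22, DHL+25], it is studied in [DdHS23], which achieves weak recovery at the Kesten–Stigum threshold. Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHM+26] come arbitrarily close to the optimal accuracy at constant degree when a sufficiently small fraction of the edges is corrupted. These works measure accuracy over all vertices.

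**Computational lower bounds.** Our reduction builds on the Gaussian reductions from planted clique in [MW15, BBH18, BBH19, BB20]. Our low-degree calculation follows the method of [HS17, BBK+21].

### 1.3 Organization

Section 2 explains the ideas. Sections 3 and 4 give definitions and properties of the model, and Section 5 states the formal results. Sections 6 and 7 prove the two halves of the minimax theorem. Section 8 gives the efficient algorithm and Section 9 the computational lower bounds. Appendix A contains the concentration proofs.

## 2 Techniques

### 2.1 The statistical rate

**Identifiability by clipping.** An *explanation* of the input consists of a plausible uncorrupted graph, a labeling, and a set of vertices declared honest. Suppose two explanations disagree on a set $T$ of $t$ vertices that both declare honest. The pooled vote of $T$ must then move by about $\Delta t$.

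We show that the contribution of each voter to this pooled vote can be clipped to $O(1+\sqrt{pt})$ with little effect. Hence $\Delta t\lesssim m(1+\sqrt{pt})$, which gives

$$t\lesssim m(\varepsilon+k\eta)/I.$$

**Combining explanations.** A single explanation may discard $m$ honest vertices, so it is not enough to output one. We choose a distribution over explanations that declares as many vertices as possible honest with probability at least $\rho$. Conditional voting then makes $O(\rho m+t/\rho)$ errors, which is $O(\sqrt{mt})$ for the best $\rho$.

**The square root is necessary.** Arrange about $m$ vertices in a square grid of cells of size $t$. We construct one distribution on graphs that has many explanations. In some, one row is honest and lies in the first community. In others, one column is honest and lies in the second. Any estimator gets half a line wrong on average, and a line has about $\sqrt{mt}$ vertices.

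### 2.2 The computational threshold

A typical vertex has about $\eta d$ corrupted neighbors. To reverse its vote without raising its degree, the adversary must delete about $\varepsilon d$ of its edges.

**Below the threshold.** If $\eta\ll\varepsilon$, there are too few edges to delete, so almost every attacked vertex has excess degree. We let such vertices place slowly growing weights on their neighbors, and we exclude any voter that collects too much weight. The growth rates are chosen so that each vertex can spend at most one unit in total. This limits how many honest voters the corrupted vertices can exclude.

**Above the threshold.** If $\eta\gg\varepsilon$, the adversary can make a set of flipped vertices look normal. The mean adjacency matrix then differs from that of a clean graph by a centered matrix of rank two. This perturbation stays below the spectral threshold for up to $m/I$ flipped vertices, in order of magnitude.

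### 2.3 Relation to previous works

The analysis in [DHL+25] shows that any two solutions of a voting program are close, and then rounds. Our starting point is the same, but the honest error is not a metric, so closeness no longer gives the rate. For the same reason, the usual two-point lower bounds of robust statistics [DL88, CGR18] are not tight here. We use their mixture decomposition inside each grid cell.

Clipping goes back to Huber [Hub65]. Spreading a distribution over solutions is an idea from list-decodable estimation [KKK19, RY20]. Degree pruning is used in [DdHS23] to control degrees up to a constant factor, whereas we need relative precision $\varepsilon$.

## 3 Preliminary

### 3.1 Notation

We identify a graph with its adjacency matrix $A$ and write $A(X,Y)=\mathbf 1_X^\top A\mathbf 1_Y$. The principal submatrix on $X$ is $A[X]$, and $J$ is the all-ones matrix. The norm of a matrix is its spectral norm. Logarithms are natural unless a base is shown.

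### 3.2 Stochastic block model

A labeling $\sigma:[n]\to[k]$ is *balanced* if every community $V_a=\sigma^{-1}(a)$ has size $s$. We write $A^\circ$ for the uncorrupted graph drawn with labels $\sigma$. We always assume $d\le n/4$. Then

$$\tfrac d{2n}\le q\le\tfrac dn\le p\le\tfrac{2d}n,\quad p\le3q,\quad \tfrac{\varepsilon\Delta}8\le I\le\tfrac{\varepsilon\Delta}2,\quad I\le\tfrac{\Delta^2}{ps},\quad 2I\le\varepsilon^2ps\le16I. \tag{3.1}$$

In particular, $s$ and $\Delta$ are large whenever $I$ is.

**Definition 3.1** (honest error). An adversary sees $(\sigma,A^\circ)$ and may use randomness. It chooses a set $S$ of at most $m=\eta n$ vertices and outputs a graph $A$ that agrees with $A^\circ$ on all pairs outside $S$. The loss of $\hat\sigma:[n]\to[k]$ is

$$\mathrm{loss}(\hat\sigma)=\min_{\pi\in S_k}\big|\{v\notin S:\hat\sigma(v)\ne\pi(\sigma(v))\}\big|.$$

The *honest error* of an estimator is the supremum of $\mathbb E\,\mathrm{loss}/n$ over balanced $\sigma$ and adversaries. Its infimum over estimators is $\mathcal R^*$.

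Estimators know the parameters and may be randomized. Since they can permute the vertices at random, taking $\sigma$ uniformly random gives the same $\mathcal R^*$. For $k=2$ we view $\sigma$ as a vector in $\{\pm1\}^n$.

## 4 Statistical properties of the SBM

The lemmas of this section concern $A^\circ$ and are proved in Appendix A. In the first three, $\gamma,\delta\in(0,0.01]$ are constants and $I\ge K\log k$, with $K$ large in terms of them.

Call $v$ *strong* if $A^\circ(v,V_{\sigma(v)})-A^\circ(v,V_b)\ge\gamma\Delta$ for all $b\ne\sigma(v)$, and *weak* otherwise.

**Lemma 4.1.** *With probability at least $1-e^{-I}$, fewer than $w=\lceil ne^{-(1-11\gamma)I}+1/\gamma\rceil$ vertices are weak.*

**Lemma 4.2.** *With probability at least $1-e^{-I}$, every $R$ with $|R|\le s$ satisfies $|A^\circ(R,R)-\mathbb EA^\circ(R,R)|\le\delta\Delta s$.*

Call a positive integer $t$ *admissible* if $se^{-3I}\le t\le1/(\varepsilon^2p)$.

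**Lemma 4.3** (clipped voting). *There are a constant $K_1$ depending only on $\gamma$, and functions $\psi_t$ not depending on $\sigma$, with $|\psi_t|\le2K_1(1+\sqrt{pt})$, such that the following holds with probability at least $1-e^{-I}$. For every $a\in[k]$ and every set $T$ of admissible size $t$,*

$$\Big|A^\circ(T,V_a)-qst-\sum_{u\in V_a\setminus T}\psi_t\big(A^\circ(u,T)\big)\Big|\le\frac{\gamma\Delta t}4 .$$

The efficient algorithm uses two further facts. The first is a form of the discrepancy property of [FO05].

**Lemma 4.4.** *Let $k=2$. With probability $1-O(n^{-2})$, the following holds for all reals $x\ge1$ and $h$ with $15px\le h\le2d$ and $h\ge17\log(61d/h)$. If $|X|\le x$, then at most $8(x/h)\log(61d/h)$ vertices have $h$ or more neighbors in $X$.*

**Theorem 4.5** (special case of [LLV17]). *With probability at least $1-n^{-2}$, the following holds. Delete all edges at any set of at most $10/p$ vertices, and let $A'$ be the resulting graph and $d'$ its maximum degree. Then $\|A'-\mathbb EA^\circ\|=O(\sqrt{pn}+\sqrt{d'})$.*

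## 5 Formal results

**Theorem 5.1** (minimax honest error). *For every $\gamma\in(0,1)$ there is $K$ such that, if $I\ge K\log k$, $d\le n/K$ and $K\Delta\le m\le s/K$, then*

$$\frac1K\Big(e^{-(1+\gamma)I}+\eta\sqrt{\tfrac{\varepsilon+k\eta}I}\Big)\ \le\ \mathcal R^*\ \le\ e^{-(1-\gamma)I}+K\eta\sqrt{\tfrac{\varepsilon+k\eta}I}.$$

**Theorem 5.2** (efficient recovery). *There is a universal $K$ such that, if $k=2$, $m\ge\Delta$, $\eta\le\varepsilon/K$ and $I\ge K\log(1/\eta)$, then Algorithm 8.1 runs in polynomial time and has honest error at most*

$$K\eta\Big(\sqrt{\log(2/\varepsilon)/\Delta}+\eta/\varepsilon\Big).$$

By (3.1), $1/\Delta\asymp\varepsilon/I$, so this is the bound in Theorem 1.4.

The *planted clique conjecture* says the following. If $\kappa\le N^{1/2-\Omega(1)}$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a clique on $\kappa$ random vertices, with both error probabilities tending to zero.

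**Theorem 5.3** (planted clique hardness). *Assume the planted clique conjecture. Fix $\beta\in(1/2,1)$ and $\delta>0$. Let $k=2$ and $m=\lfloor n^\beta\rfloor$, and let $\varepsilon\le n^{-1/2+o(1)}$ and $d\le n/4$ be computable in time $\mathrm{poly}(n)$. No polynomial-time estimator has honest error at most $\eta n^{-\delta}$ for all large even $n$.*

For instance, take $d=n/\log n$ and $\varepsilon=(\log n)^2/\sqrt n$. By Theorem 5.1 the best estimator misclassifies $n^{(3\beta-1)/2+o(1)}$ honest vertices, while Theorem 5.3 rules out $n^{\beta-\delta}$ in polynomial time.

For distributions $\mathbb P,\mathbb Q$ on graphs, define

$$\mathrm{Adv}_D=\sup_f\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{\sqrt{\mathrm{Var}_{\mathbb Q}f}},$$

where $f$ ranges over nonconstant polynomials of degree at most $D$ in the edge indicators.

**Theorem 5.4** (low-degree hardness). *There is a universal $K$ such that the following holds. Let $k=2$, $I\ge1$, $7\varepsilon\le\eta\le1/4$, $\tau\le\eta/(KI)$ and $\tau n\to\infty$. There are distributions $\mathbb P,\mathbb Q$ on graphs such that:*

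1. *Any estimator with honest error at most $\zeta\tau$ yields, with linear extra time, a test between $\mathbb P$ and $\mathbb Q$ whose error probabilities are at most $4\zeta+o(1)$.*
2. *$\mathrm{Adv}_D^2\le KI\tau/\eta$ for every $D\le\tau^2n$.*

## 6 A minimax-optimal estimator

Fix $\gamma\le0.01$. We prove the upper bound of Theorem 5.1 with $12\gamma$ in place of $\gamma$. Set

$$K_2=(16K_1/\gamma)^2,\qquad\delta=1/(1000K_2),\qquad M=m+w.$$

For large $K$ we have $ne^{-I}\le M\le\delta s/2$.

### 6.1 Algorithm and explanations

An *explanation* of $A$ is a triple $(A',\sigma',H')$ of a graph, a balanced labeling and a vertex set, such that:

- $(A',\sigma')$ satisfies the conclusions of Lemmas 4.2 and 4.3;
- $|H'|\ge n-M$ and $A'[H']=A[H']$;
- every vertex of $H'$ is strong in $(A',\sigma')$.

Two labelings are *$\alpha$-aligned* if $|V_a\setminus V'_a|\le\alpha s$ for all $a$.

**Algorithm 6.1.** Let $\rho=\sqrt{(\varepsilon+M/s)/I}\le1$.

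1. Fix one explanation, and let $\mathcal F$ consist of all explanations $4\delta$-aligned with it. If there is no explanation, output any labeling.
2. Choose a distribution on $\mathcal F$ maximizing $\sum_v\min(\pi_v,\rho)$, where $\pi_v=\Pr[v\in H']$.
3. Give each $v$ a label $a$ maximizing $\Pr[v\in H',\ \sigma'(v)=a]$.

### 6.2 Identifiability

**Lemma 6.2.** *Any two explanations $(A',\sigma',H')$ and $(A'',\sigma'',H'')$ are $4\delta$-aligned after permuting labels. If they are $8\delta$-aligned, then $\sigma'$ and $\sigma''$ differ on at most $19K_2\rho^2M$ vertices of $W=H'\cap H''$.*

*Proof.* Let $R=V''_b\cap W$, so that $|R|\ge(1-\delta)s$. We have $A'(R,R)=A''(R,R)$. Applying Lemma 4.2 to both graphs gives

$$(p-q)\Big(|R|^2-\sum_a|R\cap V'_a|^2\Big)\le2\delta\Delta s .$$

Hence $\max_a|R\cap V'_a|\ge|R|-2\delta s^2/|R|\ge(1-4\delta)s$. This exceeds $s/2$, so the map from $b$ to the maximizing $a$ is a permutation. The first claim follows.

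For the second claim, put $r_a=s-|V'_a\cap V''_a\cap W|\le9\delta s$. Suppose $T\subseteq W$ has admissible size $t$ and that every $v\in T$ satisfies

$$A'(v,V'_a)-A''(v,V''_a)\ge\gamma\Delta. \tag{6.1}$$

Apply Lemma 4.3 to both graphs and subtract. The terms with $u\in V'_a\cap V''_a\cap W$ cancel, and at most $2r_a$ terms remain. Thus

$$\gamma\Delta t/2\le4K_1r_a(1+\sqrt{pt}).$$

By (3.1), this implies $t\le K_2r_a(\varepsilon+r_a/s)/I$.

Let $t_a=K_2r_a(\varepsilon+r_a/s)/I+se^{-3I}$. The integer $\lfloor t_a\rfloor+1$ is admissible, because

$$\varepsilon^2p(t_a+1)\le16(18K_2\delta+Ie^{-3I})+\tfrac12\le1.$$

So at most $t_a$ vertices of $W$ satisfy (6.1). The same holds with the two explanations exchanged.

Let $f$ be the number of disagreements in $W$. Consider $v\in W$ with $\sigma'(v)=a\ne b=\sigma''(v)$. Adding its two margins gives

$$\big[A'(v,V'_a)-A''(v,V''_a)\big]+\big[A''(v,V''_b)-A'(v,V'_b)\big]\ge2\gamma\Delta .$$

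One bracket is at least $\gamma\Delta$, so $f\le2\sum_at_a$. Since $\sum_ar_a\le2M+f$, we obtain

$$f\le\frac{2K_2}I(2M+f)\Big(\varepsilon+\max_a\frac{r_a}s\Big)+2ne^{-3I}.$$

For large $I$ this first gives $f\le M$, and hence $r_a\le3M$. Substituting these bounds gives $f\le18K_2\rho^2M+2ne^{-3I}$. Finally, $2ne^{-3I}\le M^2/(sI)\le\rho^2M$. ∎

### 6.3 Algorithmic guarantees

*Proof of the upper bound in Theorem 5.1.* Let $H$ be the set of strong uncorrupted vertices. With probability at least $1-3e^{-I}$, the triple $(A^\circ,\sigma,H)$ is an explanation. By Lemma 6.2, we may permute the labels so that it lies in $\mathcal F$. Any two members of $\mathcal F$ are $8\delta$-aligned.

Mix the optimal distribution with the true explanation, giving the latter weight $\rho$. In the objective, each term with $v\in H$ becomes $\rho$. Each of the at most $M$ other terms drops by at most $\rho^2$. By optimality,

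$$\sum_{v\in H}(\rho-\pi_v)_+\le\rho^2M .$$

Let $F\subseteq H$ be the set of misclassified vertices of $H$. For $v\in F$ we have $\Pr[v\in H',\ \sigma'(v)\ne\sigma(v)]\ge\pi_v/2$. Lemma 6.2 therefore gives $\sum_{v\in F}\pi_v\le38K_2\rho^2M$. Summing $\rho\le(\rho-\pi_v)_++\pi_v$ over $F$ yields

$$|F|\le39K_2\rho M .$$

Put $w_0=ne^{-(1-11\gamma)I}$, so that $M\le2m+w_0$. If $w_0\le m$, then $|F|=O_\gamma(m\sqrt{(\varepsilon+k\eta)/I})$. Otherwise $|F|\le w_0$, since $\rho\le\sqrt{2/I}$.

Weak vertices add at most $w_0+1/\gamma$ errors, and the failure event adds $3ne^{-I}$ in expectation. The term $1/\gamma$ is absorbed because $m\sqrt{\varepsilon/I}\ge1$. As $2w_0+3ne^{-I}\le ne^{-(1-12\gamma)I}$, the bound follows. ∎

## 7 The minimax lower bound

The lower bound of Theorem 5.1 follows from the next two lemmas. Both assume its hypotheses.

**Lemma 7.1.** $\mathcal R^*\ge2^{-11}\eta\sqrt{(\varepsilon+k\eta)/I}$.

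*Proof.* Put $\mu=m/s=k\eta$ and

$$t=\Big\lfloor\frac{\max(\varepsilon,\mu)\,m}{512\,\varepsilon\Delta}\Big\rfloor .$$

Then $1\le t\le m/32$ and $t\ge2^{-14}m(\varepsilon+\mu)/I$. Let $L$ be the largest even integer with $L^2t\le m/2$. Then $Lt\ge\sqrt{mt/8}$.

Let $P=\mathrm{Ber}(p)^{\otimes t}$ and $Q=\mathrm{Ber}(q)^{\otimes t}$, and let $\theta$ be their total variation distance. Coupling the coordinates gives $\theta\le t\Delta/s$. Pinsker's inequality gives

$$\theta^2\le\frac{t(p-q)^2}{2q(1-q)}\le\frac{2t\varepsilon\Delta}s .$$

Using the first bound if $\varepsilon\ge\mu$ and the second otherwise, we get $\theta\le\mu/16$. Choose distributions $R,P',Q'$ with

$$P=(1-\theta)R+\theta P',\qquad Q=(1-\theta)R+\theta Q'.$$

**The graph.** Let $U$ be an $L\times L$ grid of disjoint cells, each of $t$ vertices. Partition the other vertices into $B_1,B_2$ of size $s-|U|/2$ and $B_3,\dots,B_k$ of size $s$. Pairs inside $U$ or inside one $B_a$ are joined with probability $p$. All other pairs, except those between $U$ and $B_1\cup B_2$, are joined with probability $q$.

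Each $u\in B_1$ independently marks each row and each column with probability $\theta$. Given the marks, it draws its edges to each cell independently:

- from $P'$ if the cell's column is marked and its row is not;
- from $Q'$ if its row is marked and its column is not;
- from $R$ otherwise.

Conditionally on row $i$ being unmarked, the edges from $u$ to that row have law $P^{\otimes L}$. Conditionally on column $j$ being unmarked, the edges to that column have law $Q^{\otimes L}$. Vertices of $B_2$ do the same with $P'$ and $Q'$ exchanged. This defines the law of $A$.

**The adversaries.** Fix a row. Put $B_a$ in community $a$ and the row in community $1$. Split the rest of $U$ between communities $1$ and $2$ so that the labeling is balanced. Let $S$ consist of the rest of $U$ and all vertices that marked the row.

Given $S$, the graph outside $S$ has exactly the block model law. Extend it to $A^\circ$ by drawing fresh edges at $S$. The conditional law of $(S,A)$ given $A^\circ$ defines an adversary. If $|S|>m$, it corrupts nothing instead. Since $\mathbb E|S\setminus U|\le2s\theta\le m/8$, this has probability at most $1/4$.

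In the same way, each column gives an adversary under which that column is honest and lies in community $2$.

**The loss.** Let $F$ be the set of vertices of $U$ to which $\hat\sigma(A)$ gives the label that it uses most on $B_1$. On the event $|S|\le m$, the loss is at least $|\text{row}\setminus F|$ for a row adversary, and at least $|\text{column}\cap F|$ for a column adversary. This is clear if the loss is at least $Lt$. Otherwise, fewer than $2m$ vertices of $B_1$ are corrupted or misclassified, so the optimal permutation sends $1$ to the most used label on $B_1$.

These $2L$ quantities sum to $L^2t$, and each is at most $Lt$. So for some adversary the expected loss is at least $Lt/2-Lt/4\ge\frac14\sqrt{mt/8}$. ∎

The second term is the testing bound of [ZZ16]. We include a proof because our communities are exactly balanced.

**Lemma 7.2.** $\mathcal R^*\ge e^{-(1+\gamma)I}$.

*Proof.* Take $\sigma$ uniformly at random, and let the adversary isolate vertex $n$. For $v<n$, let $\pi_v$ be a permutation that best matches $\hat\sigma$ with $\sigma$ outside $\{v,n\}$. If the loss is below $s/4$, every $\pi_v$ equals the optimal permutation. So in all cases

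$$4k\cdot\mathrm{loss}\ge|\{v<n:\hat\sigma(v)\ne\pi_v(\sigma(v))\}|.$$

Reveal $\sigma$ outside $\{v,n\}$. With probability at least $1/2$, the two missing labels differ. Finding $\sigma(v)$ is then a test, with equal priors, between $P=\mathrm{Ber}(p)^{\otimes(s-1)}\otimes\mathrm{Ber}(q)^{\otimes(s-1)}$ and the law $Q$ with the two factors exchanged. Its error probability is at least

$$\tfrac12\sum\min(P,Q)=\tfrac12\Big(\sum\sqrt{PQ}\Big)\,\mathbb E_R\,e^{-|\log(P/Q)|/2},$$

where $R\propto\sqrt{PQ}$.

Direct computation gives $\sum\sqrt{PQ}\ge e^{-(1+O(p))I}$. Under $R$, the log-likelihood ratio is $O(\varepsilon)$ times a difference of two independent, identically distributed binomials with mean at most $ps$. Its second moment is therefore $O(I)$. By Jensen's inequality, the last expectation is at least $e^{-O(\sqrt I)}$. Summing over $v$ and taking $K$ large proves the lemma. ∎

## 8 Efficient recovery below the threshold

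In this section $k=2$. Set

$$b=\Delta/100,\qquad M=2m,\qquad\rho=\sqrt{\log(2/\varepsilon)/\Delta}+10^6\eta/\varepsilon,\qquad r=\lceil n/\rho\rceil .$$

For large $K$ we have $\rho\le1$ and $d\le\Delta^2$. Also $M/\rho\le2\cdot10^{-6}\varepsilon n$.

### 8.1 Algorithm

The algorithm maintains a set $W$ of voters. The *excess* of a vertex $v\in[n]$ is $\xi_v=A(v,W)-d$. We call $v$ *overloaded* if $\xi_v\ge2b$. Each vertex has a weight $\omega_v$. The *load* of a voter is the total weight of its currently overloaded neighbors.

**Algorithm 8.1.**

1. **Pruning.** Start with $W=[n]$ and $\omega=0$. Perform $r$ rounds of the following two steps.
   - (a) Increase $\omega_v$ by $1/(r\xi_v)$ for every overloaded $v$.
   - (b) While some voter has load at least $\rho$, remove it from $W$ and update the excesses.

   Then remove from $W$ all vertices that are still overloaded.
2. **Rough initialization.** Let $\bar A$ equal $A-\frac dnJ$ on $W\times W$ and zero elsewhere. Maximize $\langle\bar A,X\rangle$ over $X\succeq0$ with unit diagonal, to additive accuracy $\Delta n/250$. Let $\hat\sigma$ be the sign pattern of a top eigenvector of $X$.
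3. **Voting.** Repeat $\lceil\log_2n\rceil+1$ times: simultaneously for all $v\in[n]$, replace $\hat\sigma_v$ by the sign of $\sum_{u\in W}(A_{uv}-\frac dn)\hat\sigma_u$.

The running time is polynomial.

Let $H$ consist of the uncorrupted vertices $v$ with $|A^\circ(v,[n])-d|\le b$ and $\sigma_v(A^\circ\sigma)_v\ge\Delta-b$. Put

$$Z=[n]\setminus H,\qquad E=A^\circ-\tfrac dnJ-\tfrac\Delta n\sigma\sigma^\top .$$

By Bernstein's inequality, a vertex violates one of the two conditions with probability $e^{-\Omega(I)}\le\eta^3$. So $|Z|\le M$ with probability at least $1-\eta^2$.

By the Chernoff and Markov inequalities, at most $10/p$ vertices have degree above $10pn$ in $A^\circ$, except with probability $e^{-I}$. None of them lies in $H$, so Theorem 4.5 gives $\|E[H]\|=O(\sqrt d)$.

From now on we assume these events and that of Lemma 4.4. They fail with probability $O(\eta^2+n^{-2})$.

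### 8.2 Guarantees for pruning

Excesses never increase. Step (a) raises a load by at most $n/(2br)\le\rho$, so no voter ever has load above $2\rho$. Let $T_j$ be the set of vertices of $H$ that are overloaded at the start of round $j$.

**Lemma 8.2.** $|T_j|\le4\rho Mr/j$.

*Proof.* A vertex $v\in H$ has at most $d+b$ neighbors in $H$. While it is overloaded, it therefore has at least $\xi_v-b\ge\xi_v/2$ neighbors in $Z\cap W$. So in each of the first $j$ rounds, each $v\in T_j$ adds at least $1/(2r)$ to the total load of the voters in $Z$.

The vertices of $T_j$ stay overloaded until step (a) of round $j$ is complete. Hence all that they add to a voter $u$ is still part of its load when $u$ receives the last of these increments. That load is at most $2\rho$. Thus $|T_j|\,j/(2r)\le2\rho M$. ∎

**Lemma 8.3.** *Step (b) removes at most $4M/\rho$ voters in total.*

*Proof.* When a voter is removed, charge each of its overloaded neighbors that neighbor's current weight. Consider an increment $1/(r\xi)$ made when the excess of $v$ is $\xi$. Each later charge to $v$ lowers its excess by one, so this increment is charged at most $\xi$ times. Hence every vertex is charged at most $1$ in total.

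It follows that at most $2M/\rho$ removed voters get half or more of their load from $Z$. At most $M$ removed voters lie in $Z$. It remains to count the $u\in H$ that are removed with load at least $\rho/2$ from $H$.

Group the rounds into blocks $[j,2j)$, with $j\le r$ a power of two. During such a block all weights are at most $j/(br)$. So a vertex $u$ of the remaining kind has at least $h=\rho br/(2j)$ neighbors in $T_j$, and these edges belong to $A^\circ$. Since $u\in H$, this is impossible if $h>2d$. Also $h\ge\rho b/2=\Omega(\sqrt\Delta)$. Hence only $O(\log\Delta)$ blocks contribute.

For each of them, apply Lemma 4.4 with $X=T_j$ and $x=4\rho Mr/j\ge1$. Its hypotheses hold because $h/x=b/(8M)\ge15p$ and $d\le\Delta^2$. Each block contributes $O(M\log\Delta/\Delta)$ vertices. The total is $O(M\log^2\Delta/\Delta)\le M$. ∎

### 8.3 Algorithmic guarantees

*Proof of Theorem 5.2.* Let $W$ be the final set of voters, $H'=H\cap W$ and $Z'=[n]\setminus H'$. By Lemmas 8.2 and 8.3,

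$$|Z'|\le9M/\rho\le18\cdot10^{-6}\varepsilon n. \tag{8.1}$$

Call $v\in H$ *good* if it is not overloaded after round $r$ and $A^\circ(v,Z')<b$. Apply Lemma 4.4 with $x=9M/\rho$ and $h=b$. Together with Lemma 8.2, it bounds the number of vertices of $H$ that are not good by

$$4\rho M+O\Big(\frac{M\log(2/\varepsilon)}{\rho\Delta}\Big)=O(\rho M).$$

A good vertex has at least $d-2b$ neighbors in $H'$ and at most $d+2b$ in $W$. So it has at most $4b$ neighbors in $W\setminus H'$.

**Initialization.** We argue as in [GV16]. The matrix $\bar A-\frac\Delta n\sigma\sigma^\top$ equals $E$ on $H'\times H'$. Each of its rows has $\ell_1$-norm at most $4d$, because degrees inside $W$ are at most $2d$. For every feasible $X$, (8.1) gives

$$\big|\langle\bar A-\tfrac\Delta n\sigma\sigma^\top,X\rangle\big|\le O(n\sqrt d)+8d|Z'|\le\Delta n/500 .$$

Comparing the computed $X$ with $\sigma\sigma^\top$ gives $\sigma^\top X\sigma\ge0.99n^2$. Since $\mathrm{Tr}\,X=n$, all eigenvalues but the largest sum to at most $0.01n$. So a top unit eigenvector $y$ has $\langle y,\sigma\rangle^2\ge0.98n$. By Cauchy–Schwarz, its signs differ from $\pm\sigma$ in at most $0.02n$ places. We may take the sign to be $+$.

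**Voting.** Let $F=\{u\in H':\hat\sigma_u\ne\sigma_u\}$, and let $\sigma_F$ equal $\sigma$ on $F$ and zero elsewhere. Suppose $|F|\le n/10$. For good $v$,

$$\begin{aligned}\sigma_v\sum_{u\in W}\big(A_{uv}-\tfrac dn\big)\hat\sigma_u&\ge(\Delta-b)-b-4b-\tfrac{2d}n|Z'|-2\big|\big((A^\circ-\tfrac dnJ)\sigma_F\big)_v\big|\\&\ge0.7\Delta-2|(E\sigma_F)_v| .\end{aligned}$$

So the number of good vertices that get a wrong label is at most $\|E[H]\|^2|F|/(0.35\Delta)^2\le|F|/2$.

After the round, at most $|F|/2+O(\rho M)$ vertices of $H$ are wrong, and this is again at most $n/10$. At the end, $O(\rho M)$ vertices of $H$ are wrong.

The uncorrupted vertices outside $H$ and the failure events add $O(n\eta^2+1/n)=O(\rho m)$ to the expected loss. ∎

## 9 Computational lower bounds above the threshold

### 9.1 From recovery to testing

Let $k=2$ and $m\le n/4$. Fix a balanced $\sigma^0\in\{\pm1\}^n$, and let $\mathbb Q$ be the uncorrupted model with labels $\sigma^0$. For $g,h\in\mathbb R^n$ put

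$$\Theta=4hh^\top-2hg^\top-2gh^\top .$$

Call $v$ *regular* if $g_v=1$ and $h_v\in\{0,1\}$. Let $T$ be the set of regular vertices with $h_v=1$. A random graph is *$(g,h)$-planted* if pairs of regular vertices are joined independently with probability

$$\frac dn\Big(1+\frac\varepsilon2\sigma^0_u\sigma^0_v(1+\Theta_{uv})\Big). \tag{9.1}$$

Nothing is required of the other pairs.

Given an estimator and $\tau>0$, consider the test that answers "planted" when the output has Hamming distance at least $\tau n/4$ from both $\sigma^0$ and $-\sigma^0$.

**Lemma 9.1.** *Suppose at most $3m/4$ vertices are irregular and $\tau n/2\le|T|\le m/4$. If the estimator has honest error at most $\zeta\tau$, the test errs with probability at most $4\zeta$, both under $\mathbb Q$ and on any $(g,h)$-planted graph.*

*Proof.* For regular $u,v$ we have $1+\Theta_{uv}=(1-2h_u)(1-2h_v)$. Obtain $\sigma$ from $\sigma^0$ by flipping $T$, and then flipping at most $|T|$ other vertices to restore balance. Let $S$ consist of these other vertices and the irregular ones. Then $|S|\le m$, and outside $S$ the graph follows the block model with labels $\sigma$. As in Lemma 7.1, it is therefore produced by a valid adversary.

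Outside $S$, the labeling $\sigma$ differs from each of $\pm\sigma^0$ in at least $|T|$ places. So the test can err only if the loss is at least $\tau n/4$. The same holds under $\mathbb Q$, with $S=\emptyset$. Apply Markov's inequality. ∎

### 9.2 Reduction from planted clique

The main step multiplies a Gaussian form of planted clique by sparse random matrices. These turn the indicator of the clique into vectors $g,h$ as above. We need no control over their values at irregular vertices, and so the ordinary planted clique conjecture suffices.

*Proof of Theorem 5.3.* We may assume $\delta<\beta-1/2$. Given a planted clique instance on $N$ vertices, set

$$n=4N,\qquad\kappa=\lceil n^{1/2-\delta/8}\rceil,\qquad\tau=\eta n^{-\delta/2},\qquad\eta_0=\eta/2 .$$

Then $n\tau/\kappa\to\infty$.

**Step 1: filling the diagonal** (as in [BBH19]). Embed the instance at random in $[n]$, and fill the other off-diagonal entries symmetrically with fair bits. Draw $z\sim\mathrm{Bin}(n,1/2)$. Put ones on the diagonal at the embedded vertices and at $(z-N)_+$ other random vertices.

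Condition on the image $C$ of the clique, with $C=\emptyset$ in the null case. The off-diagonal entries are then independent of the embedding. The diagonal is the indicator of a uniformly random superset of $C$ of size $\max(z,N)$. This size is within total variation $O(\kappa/\sqrt n)+o(1)=o(1)$ of $|C|+\mathrm{Bin}(n-|C|,1/2)$. So, up to total variation $o(1)$, we have a symmetric matrix with ones on $C\times C$ and independent fair bits elsewhere.

**Step 2: Gaussian entries** (as in [MW15, BBH18]). Let $\theta=1/\log n$, and let $\varphi$ be the standard normal density. Replace each one by a sample of $N(\theta,1)$. Replace each zero by a sample with density proportional to $(2\varphi(y)-\varphi(y-\theta))_+$.

The discarded negative part lies in $y\ge(\log2)/\theta$ and has mass $n^{-\omega(1)}$. So a fair bit becomes $N(0,1)$ up to that error. Up to total variation $o(1)$, we now have a symmetric $Y$ with mean $\theta\mathbf 1_C\mathbf 1_C^\top$ and independent standard Gaussian noise on and above the diagonal.

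**Step 3: spreading the clique.** Draw independent $n\times n$ matrices $B$ and $B'$, with i.i.d. $\mathrm{Ber}(\tau/\kappa)$ and $\mathrm{Ber}(\eta_0/\kappa)$ entries respectively. Put

$$\Xi=B-\tfrac\tau{\eta_0}B',\qquad\Phi=\tfrac1\kappa J-\tfrac1{\eta_0}B',\qquad\Gamma=2\Xi-2\Phi .$$

Each of $\Xi$ and $\Phi$ has independent centered entries. By the matrix Bernstein inequality, with probability $1-o(1)$,

$$\|\Xi\|=O\big(\sqrt{n\tau/\kappa}\,\log n\big),\qquad\|\Gamma\|=O\big(\sqrt{n/(\eta\kappa)}\,\log n\big).$$

Define $\nu$ by $\Pr[N(0,1)<\nu]=\frac12+\frac\varepsilon4$, so that $\nu\le\varepsilon$. Let

$$\mathcal L(Y)=\frac\nu\theta\big(\Xi Y\Gamma^\top+\Gamma Y\Xi^\top\big),$$

viewed as a linear map from $(Y_{uv})_{u\le v}$ to the entries above the diagonal. Its Euclidean operator norm is

$$O\big(\varepsilon\,(n/\kappa)\sqrt{\tau/\eta}\,\log^3n\big)\le n^{-\delta/8+o(1)}\le1 .$$

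We can therefore add to $\mathcal L(Y)$ an independent centered Gaussian vector with covariance $\mathrm{Id}-\mathcal L\mathcal L^\top$. Given $(C,B,B')$, the result $Y'$ has independent entries $N(\nu\Theta_{uv},1)$, where $\Theta$ is built from $h=\Xi\mathbf 1_C$ and $g=\Phi\mathbf 1_C$.

**Step 4: the graph.** Join $u$ and $v$ if $\sigma^0_u\sigma^0_v(\nu+Y'_{uv})>0$ and an independent $\mathrm{Ber}(2d/n)$ coin shows one.

In the null case $\Theta=0$, and the graph has law $\mathbb Q$. In the planted case $1+\Theta_{uv}=\pm1$ on regular pairs, so (9.1) holds there.

A vertex $v$ is regular if $(B'\mathbf 1_C)_v=0$ and $(B\mathbf 1_C)_v\le1$. Thus, independently of the others, it is irregular with probability at most $\eta_0+\tau^2$, and it lies in $T$ with probability $(1-o(1))\tau$. The hypotheses of Lemma 9.1 hold with probability $1-o(1)$.

An estimator with honest error $\eta n^{-\delta}=n^{-\delta/2}\tau$ would therefore detect the clique with error $o(1)$. All steps run in polynomial time, and working with polynomially many bits changes the output law by $o(1)$. ∎

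### 9.3 Low-degree lower bound

*Proof of Theorem 5.4.* Let $\eta_0=\eta/2$. Independently for each vertex, set

$$(g_v,h_v)=\begin{cases}(1-1/\eta_0,\ -\tau/\eta_0)&\text{with probability }\eta_0,\\(1,1)&\text{with probability }\tau,\\(1,0)&\text{otherwise.}\end{cases}$$

Both coordinates have mean zero. Under $\mathbb P$, given $(g,h)$, join all pairs independently with probability (9.1). These are valid probabilities, since $|1+\Theta_{uv}|\le5+8/\eta$ and $\eta\ge7\varepsilon$. The first claim follows from Lemma 9.1 and the Chernoff bound.

For the second claim, expand in the basis of products of standardized edge indicators, which is orthonormal under $\mathbb Q$. Each edge has variance at least $d/(4n)$ under $\mathbb Q$. Given $(g,h)$, its mean shifts by $\pm\frac{\varepsilon d}{2n}\Theta_{uv}$. Summing over sets $\alpha$ of pairs,

$$\mathrm{Adv}_D^2\le\sum_{1\le|\alpha|\le D}\Big(\frac{\varepsilon^2d}n\Big)^{|\alpha|}\Big(\mathbb E\prod_{uv\in\alpha}\Theta_{uv}\Big)^2\le\sum_{j=1}^D\frac1{j!}\Big(\frac{\varepsilon^2d}n\Big)^j\,\mathbb E\langle\Theta,\Theta'\rangle^j ,$$

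where $\Theta'$ is an independent copy of $\Theta$. The second inequality holds because every term in the expansion of $\mathbb E\langle\Theta,\Theta'\rangle^j$ is a square.

Write $\Theta=hy^\top+yh^\top$ with $y=2h-2g$. Put $\hat h=h/\sqrt{2\tau}$ and $\hat y=y\sqrt{\eta/32}$. Their coordinates are centered, have variance at most $1$, and are bounded by $\tau^{-1/2}$. Moreover,

$$\langle\Theta,\Theta'\rangle=\frac{128\tau}\eta\Big(\langle\hat h,\hat h'\rangle\langle\hat y,\hat y'\rangle+\langle\hat h,\hat y'\rangle\langle\hat y,\hat h'\rangle\Big).$$

By Bernstein's inequality, each of the four inner products has $L^{2j}$-norm $O(\sqrt{nj}+j/\tau)$. For $j\le\tau^2n$ this is $O(\sqrt{nj})$. By Cauchy–Schwarz, $\mathbb E|\langle\Theta,\Theta'\rangle|^j\le(c\tau nj/\eta)^j$ for a universal $c$.

Using $j!\ge(j/e)^j$ and $\varepsilon^2d\le16I$, we conclude that

$$\mathrm{Adv}_D^2\le\sum_{j\ge1}(16ec\,I\tau/\eta)^j\le KI\tau/\eta .\qquad∎$$

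## A Proofs of the statistical properties

### A.1 Voting margins and edge counts

*Proof of Lemma 4.1.* For large $K$ we have $w\le\gamma s/2$. Fix a set $T$ of $w$ vertices and a label $b(v)\ne\sigma(v)$ for each $v\in T$. Let

$$X=\sum_{v\in T}\big(A^\circ(v,V_{\sigma(v)})-A^\circ(v,V_{b(v)})\big),\qquad\lambda=\tfrac12\log(p/q)\le\varepsilon .$$

A pair appears in $X$ with coefficient $c+c'$, where $c,c'\in\{0,\pm1\}$ come from its two endpoints. We have

$$e^{-\lambda(c+c')}-1=(e^{-\lambda c}-1)+(e^{-\lambda c'}-1)+(e^{-\lambda c}-1)(e^{-\lambda c'}-1).$$

The product vanishes unless both endpoints lie in $T$. Therefore

$$\begin{aligned}\log\mathbb Ee^{-\lambda X}&\le w\big[(s-1)p(e^{-\lambda}-1)+sq(e^\lambda-1)\big]+\tbinom w2p(e^\lambda-1)^2\\&\le w(1-I)+\tfrac32w^2I/s\le w(1-I+\gamma I).\end{aligned}$$

Since $\lambda\gamma\Delta\le8\gamma I$, we get $\Pr[X\le\gamma\Delta w]\le e^{w(1-(1-9\gamma)I)}$. There are at most $(enk/w)^w$ choices of $T$ and the labels. The total probability is at most $(e^2ke^{-2\gamma I})^w\le e^{-\gamma Iw}\le e^{-I}$. ∎

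*Proof of Lemma 4.2.* By Bernstein's inequality and (3.1), a fixed $R$ fails with probability at most $2e^{-\delta^2\Delta^2/(8p)}\le2e^{-\delta^2Is/8}$. There are at most $(ek)^s$ sets. ∎

### A.2 Clipped voting

*Proof of Lemma 4.3.* Fix an admissible $t$. Put $z=pt$ and $B=K_1(1+\sqrt z)$, where $K_1\ge2$ is chosen below. Let $\phi$ clip a real number to $[-B,B]$, and let $g(y)=y-\phi(y)$. With $X_0\sim\mathrm{Bin}(t,q)$, define

$$\psi_t(j)=\phi(j-qt)-\mathbb E\phi(X_0-qt).$$

Fix $a$ and $T$. The quantity to be bounded is $|\Sigma_1+\Sigma_2|$, where

$$\Sigma_1=\sum_{u\in V_a\setminus T}\big[g(A^\circ(u,T)-qt)-\mathbb Eg(X_0-qt)\big],\qquad\Sigma_2=\sum_{u\in V_a\cap T}\big(A^\circ(u,T)-qt\big).$$

The terms of $\Sigma_1$ are independent. In each of them, $X=A^\circ(u,T)$ is a sum of $t$ independent Bernoulli variables with means in $\{q,p\}$. Admissibility gives $0\le\mathbb EX-qt\le\varepsilon z\le\sqrt z$.

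**Means.** Raising one Bernoulli mean from $q$ to $p$ changes $\mathbb Eg(X-qt)$ by

$$(p-q)\,\mathbb E\big[g(X'+1-qt)-g(X'-qt)\big],$$

where $X'$ is the sum of the other variables. The bracket lies in $[0,1]$ and vanishes unless $|X'-qt|\ge B-1$. Since $\mathbb E(X'-qt)^2\le2(1+\sqrt z)^2$, this event has probability at most $2/(K_1-1)^2$. Hence, for large $K_1$,

$$|\mathbb E\Sigma_1|\le2\Delta t/(K_1-1)^2\le\gamma\Delta t/16 .$$

Also $|\mathbb E\Sigma_2|\le(p-q)t^2+t\le\gamma\Delta t/16$, because $t\le s/(2I)$.

**Deviations.** Let $\Lambda=64/\gamma$ and $\lambda=\Lambda\varepsilon$, so that $\lambda\le\Lambda$ and $\lambda\sqrt z\le\Lambda$. Let $Y=X-\mathbb EX$, and let $c(\cdot)$ be its cumulant generating function.

On $[-\lambda,\lambda]$, the derivatives $c'',c''',c''''$ are at most $e^\Lambda z$ in absolute value. Hence $|c'|=O_\gamma(\sqrt z)$ and $c=O_\gamma(1)$ there. Differentiating $e^c$ four times at $\pm\lambda$ gives

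$$\mathbb E\,Y^4e^{\lambda|Y|}=O_\gamma\big(z(1+\sqrt z)^2\big).$$

Write $g$ for $g(X-qt)$. Then $|g|\le(|Y|-B/2)_+\le\min(|Y|,Y^2/(2B))$, so

$$\log\mathbb Ee^{\pm\lambda(g-\mathbb Eg)}\le\tfrac{\lambda^2}2\,\mathbb E\,g^2e^{\lambda|g|}\le\tfrac{\lambda^2}{8B^2}\,\mathbb E\,Y^4e^{\lambda|Y|}=O_\gamma(\varepsilon^2pt/K_1^2).$$

Sum over at most $s$ terms and take $K_1$ large in terms of $\gamma$. By (3.1), $\log\mathbb Ee^{\pm\lambda(\Sigma_1-\mathbb E\Sigma_1)}\le It$.

The sum $\Sigma_2$ involves at most $t^2$ independent edges, each with coefficient at most $2$. The corresponding quantity for $\Sigma_2$ is therefore at most $2pt^2\lambda^2e^{2\lambda}\le2\Lambda^2e^{2\Lambda}t\le It$.

Since $\lambda\gamma\Delta t/16\ge8It$, both sums are within $\gamma\Delta t/16$ of their means, except with probability $4e^{-7It}$. There are at most $k(eke^{3I})^t\le e^{4It}$ pairs $(a,T)$ with $|T|=t$. Summing over $t\ge1$ finishes the proof. ∎

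### A.3 Neighborhoods of small sets

*Proof of Lemma 4.4.* For nonempty $X,Y$ put $\mathcal H=|X|\log\frac{en}{|X|}+|Y|\log\frac{en}{|Y|}$. Each edge is counted at most twice in $A^\circ(X,Y)$, so

$$\Pr[A^\circ(X,Y)\ge z]\le(2ep|X||Y|/z)^{z/2}.$$

Hence the inequality

$$A^\circ(X,Y)\log\frac{A^\circ(X,Y)}{2ep|X||Y|}\le4\mathcal H$$

fails with probability at most $e^{-2\mathcal H}$. By a union bound, it holds for all $X,Y$ except with probability $\big(\sum_{j=1}^n(j/en)^j\big)^2=O(n^{-2})$.

Now let $Y$ consist of $y\le x$ vertices, each with at least $h$ neighbors in $X$. The hypotheses imply $x\le n$, so

$$yh\log\frac h{2epx}\le8x\log\frac{en}x=8x\Big(\log\frac h{2epx}+\log\frac{2e^2pn}h\Big).$$

On the right, the first logarithm is at least $1$ and the second is nonnegative. As $pn\le1.5d$, we get

$$y\le8(x/h)\log(61d/h)\le8x/17<\lfloor x\rfloor .$$

So there are fewer than $\lfloor x\rfloor$ such vertices in all, and we may take $Y$ to contain every one of them. ∎
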